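\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\m}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E_n}

\title{Closed-form estimators for the multivariate GARCH model without moment conditions on the observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed-form estimator of \cite{SP} for the unrestricted multivariate GARCH(1,1) is asymptotically normal if the observations are mixing and have eight moments. We give a closed-form estimator that needs neither mixing nor any moment of the observations. It applies to every identifiable, invertible, stationary and ergodic multivariate GARCH$(p,q)$, and it is asymptotically normal when the noise has four moments. When the information matrix is finite, it is at least as efficient as quasi maximum likelihood. For the GARCH(1,1), under positivity and density conditions, we also dispense with the moments of the observations using only a rational function of a fixed number of sample averages.
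\end{abstract}

\section{Introduction}
The unrestricted multivariate GARCH has many parameters and a non-concave quasi likelihood, so estimators that need only linear algebra are valuable. Extending the scalar method of \cite{LK}, \cite{SP} obtained one from the autocovariances of the squares and cross-products of the data. Their main theorem gives consistency if the observations have four moments, and asymptotic normality if they have eight. These conditions restrict the parameters severely. The scalar Gaussian model with coefficients $0.15$ and $0.84$ already violates both, and so does every integrated model.

In this paper we remove them. Our main result, Theorem~\ref{main}, concerns an estimator made of three weighted linear regressions, with no iteration and no starting value. It is consistent if the \emph{noise} has more than two moments, and asymptotically normal if the noise has four. The observations need no moment at all and no mixing property, and the orders $(p,q)$ are arbitrary. In particular, we obtain normality under weaker hypotheses than those which gave only consistency in \cite{SP}. The asymptotic covariance can be brought arbitrarily close to the optimal bound for a class that contains the quasi maximum likelihood (QML) estimator, and it attains the bound when the information is finite.

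The first regression uses about $(\log n)^2$ lags. One may ask for a closed form in the stricter sense of a fixed function of a fixed number of sample averages. Theorem~\ref{rational} provides one for the GARCH(1,1), again with no moment of the observations, under stronger conditions on the noise and the usual positivity conditions. It rests on a conditional version of the quadratic matrix equation of \cite{SP}, which can be solved as a \emph{linear} system.

Several ingredients have a history. The three-regression layout is that of \cite{HR} for ARMA models. Weights that neutralize large observations were used by \cite{HL} and \cite{Ling} in scalar models, and \cite{BM} estimate the scalar ARCH by linear equations. An iterated generalized least squares method for the multivariate GARCH(1,1) is given by \cite{PS}. Other borrowed tools are credited where they appear.

\section{Framework}
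We observe $y_1,\dots,y_n\in\mathbb R^d$ from the model
\begin{equation}\label{model}
y_t=H_t^{1/2}\epsilon_t,\qquad h_t=c+\sum_{i=1}^qA_ix_{t-i}+\sum_{i=1}^pB_ih_{t-i},\qquad t\in\mathbb Z,
\end{equation}
with $p,q\ge1$. The vectors $h_t=\vech H_t$ and $x_t=\vech(y_ty_t^T)$ have length $\bar d=d(d+1)/2$, and square roots are symmetric. Let $\F_t=\sigma(\epsilon_s,H_s:s\le t)$. The noise $\epsilon_t$ is i.i.d.\ with mean zero and variance $I$, and is independent of $\F_{t-1}$. We write the recursion as $h_t=\Theta z_t$, where
\[
\Theta=[c,A_1,\dots,A_q,B_1,\dots,B_p],\qquad z_t=(1,x_{t-1}^T,\dots,x_{t-q}^T,h_{t-1}^T,\dots,h_{t-p}^T)^T .
\]
The parameter to estimate is $\Lambda=\vecc\Theta$. Our assumptions are the following.
\begin{enumerate}
\item $(H_t,\epsilon_t)$ is strictly stationary and ergodic, and $H_t$ is a.s.\ positive definite.
\item The block companion matrix of $B_1,\dots,B_p$ has spectral radius $\rho<1$.
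\item If $a^Tz_t=0$ a.s.\ for a constant vector $a$, then $a=0$.
\item $E|\epsilon_t|^{2\kappa}<\infty$ for some $\kappa\in(1,2]$.
\end{enumerate}
Here $|\cdot|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|$ for the spectral norm, $\preceq$ for the semidefinite order, and $C$ for constants that do not depend on $n$ or $t$.

Set $\xi_t=x_t-h_t$ and $\eta_t=\vech(\epsilon_t\epsilon_t^T-I)$. For $H\succeq0$, define the matrix $L(H)$ by $L(H)\vech M=\vech(H^{1/2}MH^{1/2})$ for symmetric $M$. Then $\xi_t=L(H_t)\eta_t$ and $|L(H)|\le C|H|$. If $\kappa=2$, the conditional variance of $x_t$ is
\[
V_t=V(H_t,K),\qquad\text{where}\quad V(H,K)=L(H)KL(H)^T,\quad K=E[\eta_t\eta_t^T].
\]

Assumption~3 is necessary for identification: if $a^Tz_t=0$, all the matrices $\Theta+ba^T$ generate the same data. In the first-order case, where we write $A=A_1$, $B=B_1$ and $\Phi=A+B$, it has a simple description.

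\begin{lemma}\label{ident}
Let $p=q=1$ and let Assumptions 1--2 hold. Assumption~3 holds if and only if no nonzero linear combination of the entries of $\xi_t$ vanishes a.s.\ and $[A,BA,\dots,B^{\bar d-1}A]$ has rank $\bar d$. It holds in particular if $E|y_t|^4<\infty$ and the matrices $\Sigma=E[\xi_t\xi_t^T]$ and $M_1=\Cov(x_{t+1},x_t)$ are invertible.
\end{lemma}

The construction of \cite{SP} uses $\Sigma^{-1}$, $M_1^{-1}$ and $\rho<1$. Moreover $E|y_t|^4<\infty$ implies $E|\epsilon_t|^4<\infty$, because $|y_t|^2\ge\lambda_{\min}(H_t)|\epsilon_t|^2$ and the two factors are independent. The setting of their consistency result is therefore contained in Assumptions 1--4 with $\kappa=2$.

Our substitute for moment conditions is domination by the quantities
\[
v_t(r)=1+\sum_{k=1}^\infty r^k|x_{t-k}|,\qquad \tilde v_t(r)=1+\sum_{k=1}^{t-1}r^k|x_{t-k}| .
\]
The second is observable, and
\begin{equation}\label{vv}
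v_t(r)=\tilde v_t(r)+r^{t-1}(v_1(r)-1),\qquad t\ge1 .
\end{equation}
For a trial parameter $\lambda$, let $\tilde h_t(\lambda)$ be obtained by running \eqref{model} on the data, with $x_s$ and $h_s$ replaced by zero for $s\le0$.

\begin{lemma}\label{filter}
Under Assumptions 1--2, $v_t(r)<\infty$ a.s.\ for all $r\in(0,1)$. For each $r_0\in(\rho,1)$ there is a ball around $\Lambda$ on which the recursion driven by $(x_t)$ has a stationary solution $h_t(\lambda)=\Pi_0(\lambda)+\sum_{k\ge1}\Pi_k(\lambda)x_{t-k}$, with $h_t(\Lambda)=h_t$. On this ball the derivatives of order $i=0,1,2$ satisfy
\[
|\partial^i\Pi_k(\lambda)|\le Cr_0^k,\qquad |\partial^ih_t(\lambda)|\le Cv_t(r_0),\qquad|\partial^ih_t(\lambda)-\partial^i\tilde h_t(\lambda)|\le Cr_0^tv_1(r_0).
\]
\end{lemma}

We put $D_t=\partial h_t(\Lambda)/\partial\lambda^T$. All lemmas are proved in Appendix~\ref{proofs}.

\section{Closed form estimation}\label{closed}
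Let $\ell=\lceil\log n\rceil$, $m=\ell^2$ and $n_0=\lfloor n/\ell\rfloor$. The first $n_0$ observations give a preliminary estimate, and the others correct it. An inverse that does not exist is read as a pseudoinverse.

\subsection{Closed formula for a preliminary estimate}
\begin{enumerate}
\item For $k=2,\dots,\ell$, let $f_k$ be the fraction of the times $1\le t\le n_0$ at which $\tilde v_t(1-1/k)>\ell$. Let $\hat k$ be the first index at which $f_k+1/k$ is smallest, and set $\omega_t=\tilde v_t(1-1/\hat k)^{-2}$.
\item With $X_t=(1,x_{t-1}^T,\dots,x_{t-m}^T)^T$ and sums over $m<t\le n_0$, compute
\[
\hat\Pi=\Big(\sum\omega_tx_tX_t^T\Big)\Big(I+\sum\omega_tX_tX_t^T\Big)^{-1},\qquad \hat h_t=\hat\Pi X_t .
\]
\item Let $\hat z_t$ be $z_t$ with each $h_{t-i}$ replaced by $\hat h_{t-i}$. With sums over $m+p<t\le n_0$, compute
\[
\tilde\Theta=\Big(\sum\omega_t\hat h_t\hat z_t^T\Big)\Big(\sum\omega_t\hat z_t\hat z_t^T\Big)^{-1},\qquad\tilde\Lambda=\vecc\tilde\Theta .
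\]
\end{enumerate}
Step~1 makes the discount factor eventually exceed the unknown $\rho$, while keeping most of the weights above $\ell^{-2}$, however heavy the tails are.

\subsection{Estimation using the closed formula}
Let $\tilde h_t=\vech\tilde H_t$ and $\tilde D_t$ be the value and the Jacobian of $\tilde h_t(\lambda)$ at $\tilde\Lambda$; see Appendix~\ref{der}. Let $\tilde\rho$ be the spectral radius of the estimated companion matrix, $\tilde r=(1+\tilde\rho)/2$ and $\tilde v_t=\tilde v_t(\tilde r)$. Choose $\tau>0$.
\begin{enumerate}
\setcounter{enumi}{3}
\item With $\mathcal T=\{m<t\le n_0:\tilde H_t\succeq\ell^{-1}\tilde v_tI\}$, compute
\[
\tilde K=\frac1{n_0}\sum_{t\in\mathcal T}\tilde\eta_t\tilde\eta_t^T,\qquad\tilde\eta_t=\vech(\tilde H_t^{-1/2}y_ty_t^T\tilde H_t^{-1/2}-I).
\]
\item Let $\tilde H_t^+$ be $\tilde H_t$ with its negative eigenvalues set to zero, and let
\[
\tilde V_t=V(\tilde H_t^+,\tilde K),\qquad\tilde W_t=\big(\tilde V_t+\tau(1+\tr\tilde K)\tilde v_t^2I\big)^{-1}.
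\]
With sums over $n_0<t\le n$, the estimator is
\begin{equation}\label{est}
\hat\Lambda=\tilde\Lambda+\Big(\sum\tilde D_t^T\tilde W_t\tilde D_t\Big)^{-1}\sum\tilde D_t^T\tilde W_t(x_t-\tilde h_t).
\end{equation}
\end{enumerate}
The procedure does not use the value of $\kappa$.

\subsection{Asymptotic properties}
In the scalar case, \cite{LK} reach the QML distribution by adding Newton steps to their closed form, provided that $E|y_t|^4<\infty$. The closed forms of \cite{Prono} allow heavier tails, but they require skewed noise and then have slow rates and stable limits. For the multivariate QML estimator, \cite{CL} prove normality with eight moments of $y_t$ in the BEKK model, \cite{HP} with six in the unrestricted model, and \cite{BW} with four under contraction conditions. \cite{ABZ} show that the QML score can have infinite variance when $E|y_t|^2=\infty$. No condition of this kind is needed for \eqref{est}.

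Put $a_n=n^{1/\kappa-1}$. The preliminary estimate is within a logarithmic factor of this rate.

\begin{lemma}\label{pilot}
Under Assumptions 1--4, $\tilde\Lambda-\Lambda=O_P(\ell^4a_n)$.
\end{lemma}

Let $r=(1+\rho)/2$ and $v_t=v_t(r)$. For $\kappa=2$ define
\[
W_t=\big(V_t+\tau(1+\tr K)v_t^2I\big)^{-1},\quad J_\tau=E[D_t^TW_tD_t],\quad \Xi_\tau=J_\tau^{-1}E[D_t^TW_tV_tW_tD_t]J_\tau^{-1}.
\]
For $\tau>0$ both integrands are bounded, by Lemma~\ref{filter}, and $J_\tau$ is positive definite (Appendix~\ref{der}). If $K$ is invertible, we call $J_0=E[D_t^TV_t^{-1}D_t]$ the information matrix. For Gaussian noise it is the Fisher information.

\begin{theorem}\label{main}
Let Assumptions 1--4 hold.
\begin{enumerate}
\item[(a)] For every fixed $\tau>0$, $\hat\Lambda$ is consistent and $\hat\Lambda-\Lambda=O_P(n^{1/\kappa-1})$.
\item[(b)] If $E|\epsilon_t|^4<\infty$, then $\sqrt n(\hat\Lambda-\Lambda)\to N(0,\Xi_\tau)$ in distribution for every fixed $\tau>0$.
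\item[(c)] If in addition $K$ is invertible and $J_0$ is finite, then the choice $\tau=1/\ell$ gives $\sqrt n(\hat\Lambda-\Lambda)\to N(0,J_0^{-1})$ in distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Linearization.} In (b) and (c) we take $\kappa=2$. Fix $\rho<r_0<r<r_1<r_2<1$ and put $\delta_n=\ell^5a_n$. The event
\[
\En=\{|\tilde\Lambda-\Lambda|\le\delta_n,\ r_0\le\tilde r\le r_1,\ r_0^mv_1(r_0)\le\delta_n^2\}
\]
belongs to $\F_{n_0}$, and its probability tends to one by Lemma~\ref{pilot}. We work on $\En$, with $n$ large. By \eqref{vv}, $v_t(r_0)\le2\tilde v_t$ for $t>m$. Put $R_t=h_t-\tilde h_t-\tilde D_t(\Lambda-\tilde\Lambda)$. Lemma~\ref{filter} and Taylor's formula give, for $t>m$,
\begin{equation}\label{bounds}
|h_t|+|D_t|\le C\tilde v_t,\qquad|\tilde h_t-h_t|+|\tilde D_t-D_t|\le C\delta_n\tilde v_t,\qquad|R_t|\le C\delta_n^2\tilde v_t .
\end{equation}
With sums over $n_0<t\le n$, let
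\[
\hat J=\frac1n\sum\tilde D_t^T\tilde W_t\tilde D_t,\qquad \hat S=\frac1n\sum\tilde D_t^T\tilde W_t\xi_t,\qquad\hat R=\frac1n\sum\tilde D_t^T\tilde W_tR_t,
\]
and let $\gamma=1+\tr\tilde K$. Since $\gamma\tilde W_t\preceq\tau^{-1}\tilde v_t^{-2}I$, whenever $\hat J$ is invertible we have
\begin{equation}\label{lin}
\hat\Lambda-\Lambda=\hat J^{-1}(\hat S+\hat R),\qquad\gamma|\hat R|\le C\delta_n^2/\tau=o(a_n).
\end{equation}

For an array $Y_{n,t}$ and a stationary ergodic sequence $Y_t$, write $Y_{n,t}\approx Y_t$ if $\max_{n_0<t\le n}\Pr(|Y_{n,t}-Y_t|>\varepsilon)\to0$ for all $\varepsilon>0$. By tightness, this relation is preserved by maps that are continuous at almost every value of $Y_t$. If moreover $|Y_{n,t}|$ is bounded on $\En$ by an integrable stationary sequence, uniform integrability gives
\begin{equation}\label{ui}
\max_{n_0<t\le n}E\big[1_{\En}|Y_{n,t}-Y_t|\big]\to0,\qquad\text{and hence}\qquad\frac1n\sum Y_{n,t}\stackrel{p}{\to}EY_t .
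\end{equation}
We have $|\tilde v_t-v_t|\le r_1^{t-1}v_1(r_1)+C|\tilde r-r|v_t(r_2)$, and $\tilde r\stackrel p\to r$. Thus $\tilde v_t\approx v_t$, and \eqref{bounds} gives $\tilde h_t\approx h_t$ and $\tilde D_t\approx D_t$.

\emph{Part (a).} By \eqref{bounds}, $\tilde V_t\preceq C\gamma\tilde v_t^2I$. Therefore $\gamma\hat J\succeq(C+\tau)^{-1}n^{-1}\sum\tilde D_t^T\tilde D_t/\tilde v_t^2$. By \eqref{ui}, this average tends to $E[D_t^TD_t/v_t^2]$, which is positive definite (Appendix~\ref{der}). So $(\gamma\hat J)^{-1}=O_P(1)$. Next, $1_{\En}n\gamma\hat S$ is a sum of bounded $\F_{t-1}$-measurable matrices times $\eta_t$. Real martingale differences satisfy $E|\sum Z_t|^\kappa\le2\sum E|Z_t|^\kappa$ \citep{vBE}. Hence $\gamma\hat S=O_P(a_n)$, and \eqref{lin} proves (a).

\emph{Consistency of $\tilde K$ when $\kappa=2$.} We use the inequality
\begin{equation}\label{sqrt}
\|M^{1/2}-N^{1/2}\|\le\|M-N\|^{1/2}\qquad(M,N\succeq0),
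\end{equation}
see \citet[Theorem X.1.1]{Bh}. For $t\in\mathcal T$ it gives $\|\tilde H_t^{-1/2}H_t^{1/2}-I\|\le C(\ell\delta_n)^{1/2}$. It follows that $|\tilde\eta_t-\eta_t|\le C(\ell\delta_n)^{1/2}|\epsilon_t|^2$, and so $\tilde K=n_0^{-1}\sum_{\mathcal T}\eta_t\eta_t^T+o_P(1)$. If $m<t\le n_0$ and $t\notin\mathcal T$, then $\lambda_{\min}(H_t)\le(\ell^{-1}+C\delta_n)v_t(r_1)$. This last event is independent of $\eta_t$, and its probability does not depend on $t$ and tends to zero. The omitted times thus contribute $o_P(1)$, and $\tilde K\stackrel p\to K$.

\emph{Parts (b) and (c).} Add to $\En$ the condition $|\tilde K-K|\le1$, and in case (c) also $\tilde K\succeq K/2$. In case (c), read $W_t=V_t^{-1}$ and $J_\tau=J_0$ below. In both cases $\tilde W_t\approx W_t$. We claim that
\begin{equation}\label{dom}
|\tilde W_t^{1/2}\tilde D_t|^2+|\tilde D_t^T\tilde W_tV_t^{1/2}|^2
\end{equation}
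is bounded on $\En$ by an integrable stationary sequence.

In case (b) it is bounded by a constant, by \eqref{bounds}. In case (c), note that $|\tilde H_t^+-H_t|\le|\tilde H_t-H_t|$, because $\tilde H_t^+$ is the projection of $\tilde H_t$ on the semidefinite cone. Then \eqref{sqrt} gives $\|\tilde V_t-V(H_t,\tilde K)\|\le C\delta_n^{1/2}\tilde v_t^2\le\tau\tilde v_t^2/2$, so that
\[
\tilde W_t^{-1}\succeq\tfrac12(V_t+\tau\tilde v_t^2I).
\]
Consequently $\|\tilde W_t^{1/2}V_t^{1/2}\|\le\sqrt2$ and $|\tilde W_t^{1/2}\tilde D_t|\le\sqrt2|V_t^{-1/2}D_t|+C\delta_n\tau^{-1/2}$. So \eqref{dom} is at most $C(1+|V_t^{-1/2}D_t|^2)$, which is integrable since $J_0$ is finite. This proves the claim.

Now \eqref{ui} gives $\hat J\stackrel p\to J_\tau$. Orthogonality of martingale differences and \eqref{ui} also give
\[
E\Big[1_{\En}\Big|\sqrt n\hat S-\frac1{\sqrt n}\sum D_t^TW_t\xi_t\Big|^2\Big]=\frac1n\sum E\Big[1_{\En}\big|(\tilde D_t^T\tilde W_t-D_t^TW_t)V_t^{1/2}\big|^2\Big]\to0 .
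\]
The $D_t^TW_t\xi_t$ are stationary, ergodic, square-integrable martingale differences, so they obey the central limit theorem \citep{Bi}, with covariance $E[D_t^TW_tV_tW_tD_t]$. In case (c) this matrix is $J_0$. Equation \eqref{lin} completes the proof.
\end{proof}

The matrix $J_0$ is finite, for instance, if $K$ is invertible, $\lambda_{\min}(H_t)$ is bounded away from zero and $E|y_t|^4<\infty$, since then $|V_t^{-1/2}D_t|\le Cv_t$.

To compare covariances, consider an estimating equation $\sum G_t(x_t-h_t(\lambda))=0$, where $G_t$ is stationary and $\F_{t-1}$-measurable. If $E|G_t\xi_t|^2<\infty$ and $E[G_tD_t]$ exists and is invertible, its sandwich covariance is
\[
\Xi(G)=E[G_tD_t]^{-1}E[G_tV_tG_t^T]\,E[G_tD_t]^{-T}.
\]
The Gaussian score at $\Lambda$ has the form $G_t\xi_t$, and the usual QML covariance is the corresponding $\Xi(G)$. The next lemma is the optimality argument of \cite{Go}, adapted to allow infinite information.

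\begin{lemma}\label{eff}
Let Assumptions 1--4 hold with $\kappa=2$. As $\tau\downarrow0$, $\Xi_\tau$ converges to a matrix $\Omega$ such that $\Omega\preceq\Xi(G)$ for every $G$ as above. In case (c) of Theorem~\ref{main}, $\Omega=J_0^{-1}$.
\end{lemma}

\begin{remark}
The rate in (a) cannot be improved uniformly under a bound on $E|\epsilon_t|^{2\kappa}$; see \cite{HY} for the related behaviour of scalar QML. Take $d=1$ and $(c,A,B)=(1,1/4,0)$, with symmetric noise such that $\epsilon_t^2$ is $0$ or $2$ with equal probabilities. Build a second process by changing each $\epsilon_t^2$ to $\pi_n^{-1/\kappa}$, independently, with probability $\pi_n=1/(2n)$. After normalizing the noise, this is a GARCH with parameters $(\mu,\mu/4,0)$, where $\mu=1-\pi_n+\pi_n^{1-1/\kappa}$. Both processes restart at each zero of the noise and satisfy Assumptions 1--4, with $E|\epsilon_t|^{2\kappa}\le5$. The two samples agree unless a change occurs between the last original zero before time $1$ and time $n$, which has probability at most $(n+2)\pi_n\to1/2$. Since $\mu-1$ is of exact order $a_n$, no estimator has error $o_P(a_n)$ under both.
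\end{remark}

\section{Conditional matrix equations and a fixed number of moments}\label{fixed}
In this section $p=q=1$ and $E|\epsilon_t|^4<\infty$. We add two assumptions.
\begin{enumerate}
\setcounter{enumi}{4}
\item $c=\vech H_c$ with $H_c$ positive definite. As maps on symmetric matrices, $A$ and $B$ preserve positive semidefiniteness, and $B$ is invertible.
\item $\epsilon_t$ has a density, and $\Pr(|e^T\epsilon_t|\le s)\le Cs$ for all unit vectors $e$ and all $s>0$.
\end{enumerate}
They hold, for example, in BEKK models with positive definite intercept, invertible $B$, and Gaussian or Student noise. They make $K$ invertible.

Let $j_t=x_t-c-\Phi x_{t-1}=\xi_t-B\xi_{t-1}$. Then
\begin{equation}\label{cond}
E[j_{t+2}\mid\F_t]=0,\qquad E\big[(j_{t+3}+Bj_{t+2}+B^2j_{t+1})j_{t+2}^T\mid\F_t\big]=0 .
\end{equation}
Restrictions like the first are well known \citep{MR}, but they involve only $c$ and $\Phi$. The second holds because the sum in parentheses telescopes to $\xi_{t+3}-B^3\xi_t$. Its plain expectation, when it exists, is the transpose of the palindromic equation of \cite{SP}. The conditional form has two advantages. Multiplication by an $\F_t$-measurable weight restores integrability. Moreover, with several weights $B$ and $B^2$ can be treated as separate unknowns.

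\subsection{Closed formula for $B$}
Let $u_t=1+\sum_{k=0}^8|x_{t-k}|$ and $\varphi(x)=x/(1+|x|)$. Choose constants $s_{ik}\in[-1,1]^{\bar d}$, and let $w_t\in\mathbb R^{2\bar d}$ have the entries
\begin{equation}\label{w}
w_{t,i}=u_t^{-2}\exp\Big(\sum_{k\ge0}2^{-k}s_{ik}^T\varphi(x_{t-k})\Big),\qquad i=1,\dots,2\bar d .
\end{equation}
The use of exponential weights with generic coefficients is due to \cite{Bie}. Below, ``almost every $(s_{ik})$'' refers to independent uniform draws, made independently of the data. Define
\[
N_1=E\left[\m{1\\x_{t+1}}w_t^T\right],\qquad N_2=E[x_{t+2}w_t^T],\qquad\Gamma_k=E[j_{t+2+k}(w_t\otimes j_{t+2})^T],\quad k=-1,0,1 .
\]
All the integrands are bounded by $CZ_t^2$, where $Z_t=(1+|x_t|+\dots+|x_{t+3}|)/u_t$.

\begin{lemma}\label{integr}
Under Assumptions 1 and 6, $EZ_t^2<\infty$. If $E|\epsilon_t|^8<\infty$, then $EZ_t^4<\infty$.
\end{lemma}

\begin{lemma}\label{rank}
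Under Assumptions 1--3, 5 and 6, the matrices $N_1$ and $\m{\Gamma_0\\ \Gamma_{-1}}$ have full row rank for almost every $(s_{ik})$.
\end{lemma}

By \eqref{cond}, $N_2=[c,\Phi]N_1$ and $\Gamma_1+B\Gamma_0+B^2\Gamma_{-1}=0$. With $M^\dagger=M^T(MM^T)^{-1}$, we obtain
\begin{equation}\label{formula}
[c,\Phi]=N_2N_1^\dagger,\qquad[B,B^2]=-\Gamma_1\m{\Gamma_0\\ \Gamma_{-1}}^\dagger,\qquad A=\Phi-B .
\end{equation}

\subsection{Estimation and asymptotic properties}
\begin{enumerate}
\item Stop the series in \eqref{w} at $k=t-1$. Compute $\hat N_1$ and $\hat N_2$ as averages over $9\le t\le n-3$, and set $[\check c,\check\Phi]=\hat N_2\hat N_1^\dagger$.
\item Compute the averages $\hat\Gamma_k$ in the same way, with $x_t-\check c-\check\Phi x_{t-1}$ in place of $j_t$.
\item Insert them in the second formula of \eqref{formula}, and let $\check B$ be the left block. Set $\check A=\check\Phi-\check B$.
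\end{enumerate}
The estimator $\check\Lambda=\vecc[\check c,\check A,\check B]$ is a rational function of the averages of $w_{t,i}$ times monomials of degree at most two in $x_t,\dots,x_{t+3}$. The function and the number of averages depend only on $d$.

\begin{theorem}\label{rational}
Let Assumptions 1--3, 5 and 6 hold, with $E|\epsilon_t|^4<\infty$. For almost every $(s_{ik})$, $\check\Lambda\to\Lambda$ almost surely. If $E|\epsilon_t|^8<\infty$, then $\sqrt n(\check\Lambda-\Lambda)$ also converges in distribution to a centred normal law.
\end{theorem}

\begin{proof}
Fix $(s_{ik})$ as in Lemma~\ref{rank}. Stopping the series changes each average by at most $Cn^{-1}\sum_t2^{-t}Z_t^2$, which is $O(1/n)$ a.s., so we may ignore it. By Lemma~\ref{integr} and the ergodic theorem, all the averages converge a.s. By Lemma~\ref{rank}, the rational function is continuous at their limit, where its value is $\Lambda$ by \eqref{formula}.

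Now let $E|\epsilon_t|^8<\infty$, and let $g_t$ collect the entries of
\[
g_t'=j_{t+2}w_t^T,\qquad g_t''=(j_{t+3}+Bj_{t+2}+B^2j_{t+1})(w_t\otimes j_{t+2})^T .
\]
This vector is square integrable and $\F_{t+3}$-measurable, and $E[g_t\mid\F_t]=0$. Thus $g_t=\sum_{k=1}^3g_{t,k}$ with $g_{t,k}=E[g_t\mid\F_{t+k}]-E[g_t\mid\F_{t+k-1}]$. Up to a bounded number of terms, $\sum_tg_t$ is the sum of the stationary ergodic martingale differences $\sum_kg_{t-k,k}$. Hence the average $\bar g$ satisfies $\sqrt n\,\bar g\to N(0,\Psi)$, with $\Psi=\sum_{|k|\le2}E[g_{t+k}g_t^T]$. We have exactly
\[
[\check c-c,\check\Phi-\Phi]=\bar g'\hat N_1^\dagger,\qquad\check B-B=-(\hat\Gamma_1+B\hat\Gamma_0+B^2\hat\Gamma_{-1})\m{\hat\Gamma_0\\ \hat\Gamma_{-1}}^\dagger\m{I\\0}.
\]
The matrix in parentheses is a quadratic polynomial in $(\check c-c,\check\Phi-\Phi)$. Its constant term is $\bar g''$, and its other coefficients converge a.s. Therefore $\sqrt n(\check\Lambda-\Lambda)=T\sqrt n\,\bar g+o_P(1)$ for a constant matrix $T$, and the limit is $N(0,T\Psi T^T)$.
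\end{proof}

\begin{remark}
The proof of Theorem~\ref{main} uses only the rate of $\tilde\Lambda$ and its $\F_{n_0}$-measurability. Under the hypotheses of Theorem~\ref{rational} with $E|\epsilon_t|^8<\infty$, we may therefore replace $\tilde\Lambda$ by $\check\Lambda$, computed on the first $n_0$ observations. The conclusions of Theorem~\ref{main} then hold for an estimator whose linear systems all have sizes independent of $n$.
\end{remark}

\section{Small sample issues}
Our limit theorems hold for each fixed model, and we have not studied the estimators by simulation. Three points deserve care in practice.
\begin{description}
\item[Positivity] As in \cite{SP}, the estimates are unconstrained, and the fitted covariances need not be positive definite.
\item[Stationarity and invertibility] The eigenvalues of the estimated $A+B$ play no role. No eigenvalues have to be separated by the unit circle, so the breakdown discussed in \cite{SP} does not arise. The estimated recursion may still be unstable, with probability tending to zero.
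\item[Conditioning] The choices of $m$ and $n_0$ are made for the proofs and call for long samples. Lemma~\ref{rank} gives full rank, but no bound on the condition numbers in \eqref{formula}.
\end{description}

\appendix
\section{Proofs}\label{proofs}

\subsection*{Proof of Lemma~\ref{ident}}
Assumption~3 says that the entries of $(1,\xi_t,h_t)$ are linearly independent. If $\alpha+a^T\xi_t+b^Th_t=0$, integrating over $\epsilon_t$ gives $\alpha+b^Th_t=0$, and then $a^T\xi_t=0$. So Assumption~3 holds if and only if the entries of $\xi_t$ are linearly independent and the space $\mathcal S=\{b:b^Th_t\text{ is a.s.\ constant}\}$ is zero.

If $b^TB^kA=0$ for all $k$, then $b\in\mathcal S$, by the series in Lemma~\ref{filter}. Conversely, let the entries of $\xi_t$ be linearly independent and let $b\in\mathcal S$. The argument above, applied to $b^Th_{t+1}=b^Tc+b^TA\xi_t+b^T\Phi h_t$, gives $A^Tb=0$ and $B^Tb=\Phi^Tb\in\mathcal S$. By induction $b^TB^kA=0$ for all $k$. The Cayley--Hamilton theorem turns this into the rank condition. Finally, $M_1=\Cov(h_{t+1},x_t)$, so every $b\in\mathcal S$ satisfies $b^TM_1=0$. \qed

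\subsection*{Proof of Lemma~\ref{filter}}
We start with a standard growth argument for stationary sequences (compare \citealp{Ta}). By \eqref{model}, $1\le|z_{t+1}|\le C(1+|\epsilon_t|^2)|z_t|$. So $\Delta_t=\log|z_{t+1}|-\log|z_t|$ has an integrable positive part. By the ergodic theorem, $k^{-1}\log|z_k|\to E\Delta_0\in[-\infty,\infty)$ a.s. By stationarity the same sequence tends to zero in probability. Hence $\Delta_0$ is integrable with mean zero. The ergodic theorem in reversed time now gives $k^{-1}\log|z_{-k}|\to0$ a.s. In particular $v_t(r)<\infty$ for $r<1$.

Let $\mathcal B(\lambda)$ be the companion matrix. On a small closed ball around $\Lambda$ its spectrum lies in $\{|z|<r_0\}$, and
\[
\mathcal B(\lambda)^k=\frac1{2\pi i}\int_{|z|=r_0}z^k(zI-\mathcal B(\lambda))^{-1}\,dz .
\]
So $\mathcal B(\lambda)^k$ and its first two derivatives are $O(r_0^k)$, uniformly on the ball. Let $\Psi_k$ be its upper left block. With the coefficients of $\lambda$, put
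\[
h_t(\lambda)=\sum_{k\ge0}\Psi_k\Big(c+\sum_iA_ix_{t-k-i}\Big).
\]
This solves the recursion, and collecting terms gives the first two bounds. Iterating \eqref{model} $k$ times leaves a remainder of size at most $Cr_0^k|z_{t-k+1}|\to0$, so $h_t(\Lambda)=h_t$. Finally, $h_t(\lambda)-\tilde h_t(\lambda)=\sum_{k\ge t}(\Psi_kc+\Pi_kx_{t-k})$, which gives the third bound. \qed

\subsection*{Proof of Lemma~\ref{pilot}}
\emph{The weights.} For fixed $k$, $Ef_k\le\Pr(v_1(1-1/k)>\ell)\to0$. Hence $\min_k(f_k+1/k)\stackrel p\to0$, that is, $\hat k\stackrel p\to\infty$ and $f_{\hat k}\stackrel p\to0$. Fix $r_0\in(\rho,1)$ and $k_0\ge2$ with $r_*=1-1/k_0>r_0$. The variable $\zeta=v_1(r_*)$ is finite and $\F_0$-measurable, and $v_t(r_*)\le\zeta\tilde v_t(r_*)$ by \eqref{vv}.

\emph{The first regression.} Let $\mu_n=E[\eta_t1\{|\eta_t|\le n^{1/\kappa}\}]$ and $\eta_t'=\eta_t1\{|\eta_t|\le n^{1/\kappa}\}-\mu_n$. Since $E\eta_t=0$ and $E|\eta_t|^\kappa<\infty$,
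\[
|\mu_n|\le Ca_n,\qquad E|\eta'_t|^2\le Cna_n^2,\qquad n\Pr(|\eta_t|>n^{1/\kappa})\to0 .
\]
So, with probability tending to one, $\eta_t=\eta_t'+\mu_n$ for all $1\le t\le n$.

Consider step~2 with a deterministic $k\in[k_0,\ell]$ in place of $\hat k$. For $t>m$ put
\[
\sigma_t=\tilde v_t(1-1/k),\qquad U_t=X_t/\sigma_t,\qquad e_t=L(H_t)\eta_t'/\sigma_t,
\]
and let $\Pi=[\Pi_0(\Lambda),\dots,\Pi_m(\Lambda)]$. Then $|U_t|\le2^m$. By Lemma~\ref{filter}, $|\Pi|\le C$, $|L(H_t)|\le C\zeta\sigma_t$ and
\begin{equation}\label{tail}
|h_t-\Pi X_t|/\sigma_t\le C\zeta(r_0/r_*)^m\le C\zeta a_n .
\end{equation}
On the event above, therefore, $x_t/\sigma_t=\Pi U_t+e_t+b_t$ with $|b_t|\le C\zeta a_n$.

Let $P_t=I+\sum_{m<s\le t}U_sU_s^T$, $S_t=\sum_{m<s\le t}e_sU_s^T$ and $Q_t=|S_tP_t^{-1/2}|^2$. The normal equations read $(\hat\Pi-\Pi)P_{n_0}=S_{n_0}+\sum b_tU_t^T-\Pi$. Since $P_{n_0}$ dominates both $I$ and $\sum U_tU_t^T$,
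\begin{equation}\label{pred}
\sum|(\hat\Pi-\Pi)U_t|^2\le|(\hat\Pi-\Pi)P_{n_0}^{1/2}|^2\le3\Big(Q_{n_0}+\sum|b_t|^2+|\Pi|^2\Big).
\end{equation}
We bound $Q_{n_0}$ by the recursion of \cite{LW}. Both $U_t$ and $P_t$ are $\F_{t-1}$-measurable, $P_t\succeq P_{t-1}$, and $E[e_t\mid\F_{t-1}]=0$. Thus
\[
E[Q_t\mid\F_{t-1}]\le Q_{t-1}+C\zeta^2na_n^2\,U_t^TP_t^{-1}U_t .
\]
Moreover $U_t^TP_t^{-1}U_t=1-\det P_{t-1}/\det P_t\le\log\det P_t-\log\det P_{t-1}$, and
\[
\log\det P_{n_0}\le(1+\bar dm)\log(1+n4^m)\le C\ell^4 .
\]
Hence $E[Q_{n_0}\mid\F_0]\le C\zeta^2\ell^4na_n^2$, with $C$ independent of $k$. The sum of $Q_{n_0}$ over $k\in[k_0,\ell]$ is then $O_P(\ell^5na_n^2)$. As $\Pr(\hat k\ge k_0)\to1$ and $na_n^2\ge1$, \eqref{tail} and \eqref{pred} give, for the actual weights,
\begin{equation}\label{fit}
\sum_{m<t\le n_0}\omega_t|\hat h_t-h_t|^2=O_P(\ell^5na_n^2).
\end{equation}

\emph{The second regression.} Sums now run over $m+p<t\le n_0$. Since $\tilde v_t(s)\ge s\tilde v_{t-1}(s)$ for $0<s<1$, we have $\omega_t\le4\omega_{t-1}$. So the bound \eqref{fit} also holds for $\sum\omega_t|\hat z_t-z_t|^2$ and, because $h_t=\Theta z_t$, for $\sum\omega_t|\hat h_t-\Theta\hat z_t|^2$. As $|z_t|\ge1$,
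\[
\frac{\ell^2}{n_0}\sum\omega_tz_tz_t^T\succeq\frac1{n_0}\sum\frac{z_tz_t^T}{|z_t|^2}-f_{\hat k}I\ \stackrel p\to\ E\frac{z_tz_t^T}{|z_t|^2}.
\]
The limit is positive definite by Assumption~3. Since $\ell^5na_n^2=o(n/\ell^3)$, the triangle inequality shows that $\lambda_{\min}(\sum\omega_t\hat z_t\hat z_t^T)\ge n/(C\ell^3)$ with probability tending to one. Finally,
\[
|\tilde\Theta-\Theta|^2\le\frac{\sum\omega_t|\hat h_t-\Theta\hat z_t|^2}{\lambda_{\min}(\sum\omega_t\hat z_t\hat z_t^T)}=O_P(\ell^8a_n^2).
\]
This is the claim. \qed

\subsection*{Proof of Lemma~\ref{eff}}
As $\tau\downarrow0$, $J_\tau$ increases, so $J_\tau^{-1}$ decreases to some $\Omega\succeq0$. In case (c), $\Omega=J_0^{-1}$ by monotone convergence. Given $G$, normalize it so that $E[G_tD_t]=I$. Put $G_t^M=G_t1\{|G_t|v_t\le M\}$ and $T_M=E[G_t^MD_t]$. With $Y_t=G_t^M-T_MJ_\tau^{-1}D_t^TW_t$,
\[
0\preceq E[Y_tW_t^{-1}Y_t^T]=E[G_t^MW_t^{-1}(G_t^M)^T]-T_MJ_\tau^{-1}T_M^T .
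\]
Letting $\tau\downarrow0$ gives $T_M\Omega T_M^T\preceq E[G_tV_tG_t^T]$. Letting $M\to\infty$ gives $\Omega\preceq\Xi(G)$. The choice $G_t=D_t^TW_t$ shows that $\Omega\preceq\Xi_\tau$, while $W_tV_tW_t\preceq W_t$ shows that $\Xi_\tau\preceq J_\tau^{-1}$. Hence $\Xi_\tau\to\Omega$. \qed

\subsection*{Proof of Lemma~\ref{integr}}
Let $e_s$ be an $\F_{s-1}$-measurable unit eigenvector for the largest eigenvalue of $H_s$. Then $|h_s|(e_s^T\epsilon_s)^2\le C|x_s|$. For $0\le k\le8$, iterating \eqref{model} gives $|h_{t+1}|\le C(u_t+|h_{t-k}|)$. Therefore
\[
|h_{t+1}|/u_t\le C\Big(1+\min_{0\le k\le8}(e_{t-k}^T\epsilon_{t-k})^{-2}\Big).
\]
By Assumption~6 and successive conditioning, the minimum exceeds $s$ with probability at most $Cs^{-9/2}$. So $|h_{t+1}|/u_t$ has a fourth moment. Using \eqref{model} again,
\[
Z_t\le C(1+|h_{t+1}|/u_t)\prod_{i=1}^3(1+|\epsilon_{t+i}|^2).
\]
The four factors are independent, and both claims follow. \qed

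\subsection*{Proof of Lemma~\ref{rank}}
\emph{The law of $h_t$ is absolutely continuous.} By Lemma~\ref{ident} and the invertibility of $B$, for every $k_0$ the vectors $B^kA\vech(yy^T)$ with $k\ge k_0$ and $y\in\mathbb R^d$ span $\mathbb R^{\bar d}$. We can thus pick, one after another, $\bar d$ linearly independent vectors of this form with distinct exponents. Let $k_1$ be the largest exponent, and consider the polynomial map
\[
\mathcal P(y^{(0)},\dots,y^{(k_1)})=\sum_{k=0}^{k_1}B^kA\vech(y^{(k)}y^{(k)T}).
\]
The range of its derivative contains each summand, as one sees by rescaling $y^{(k)}$. So the derivative is onto at one point, and hence almost everywhere. It follows that preimages of null sets under $\mathcal P$ are null. Given $\F_{t-k_1-1}$, the vector $(y_t,\dots,y_{t-k_1})$ has a density and $h_{t+1}-\mathcal P(y_t,\dots,y_{t-k_1})$ is constant. This proves the assertion.

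\emph{Conditional rank.} Abbreviate $V(H,K)$ to $V(H)$. Define the random matrix $R(H)\succeq0$ and the function $\bar V$ by
\[
\vech R(H)=A\vech(H^{1/2}\epsilon_0\epsilon_0^TH^{1/2})+B\vech H,\qquad\bar V(H)=E\,V(H_c+R(H)).
\]
Then $E[V_{t+2}\mid\F_t]=\bar V(H_{t+1})$. Conditioning on $\F_t$ shows that the $i$-th column of $N_1$ is $E[w_{t,i}F_1]$, and the $i$-th block column of $\m{\Gamma_0\\ \Gamma_{-1}}$ is $E[w_{t,i}F_2]$, where
\[
F_1=\m{1\\h_{t+1}},\qquad F_2=\m{\bar V(H_{t+1})+BV(H_{t+1})B^T\\-V(H_{t+1})B^T}.
\]
We claim that no nonzero constant row vector annihilates $F_1$ a.s., and likewise for $F_2$. For $F_1$ this follows from Assumption~3. Suppose that $[a^T,b^T]F_2=0$ a.s. By absolute continuity, the equation
\begin{equation}\label{ray}
a^T\bar V(H)=(b-B^Ta)^TV(H)B^T
\end{equation}
holds on a set of positive definite matrices with positive Lebesgue measure. By polar coordinates, there is $H_*\succ0$ such that it holds at $H=zH_*$ for a set of $z>0$ of positive measure. With $R=R(H_*)$, the equation becomes
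\begin{equation}\label{ray2}
a^TE\,V(H_c+zR)=z^2(b-B^Ta)^TV(H_*)B^T .
\end{equation}

We continue the left side to $\operatorname{Re}z>0$. There $M=H_c+zR$ has a positive definite Hermitian part, so $\|(sI+M)^{-1}\|\le1/s$ and $\|M(sI+M)^{-1}\|\le\min(2,\|M\|/s)$ for $s>0$. Hence
\[
\frac1\pi\int_0^\infty s^{-1/2}M(sI+M)^{-1}\,ds
\]
is holomorphic in $z$, has norm at most $C\|M\|^{1/2}$, and equals $M^{1/2}$ for real $z$. Now $V(M)$ is a homogeneous quartic polynomial in the entries of $M^{1/2}$. So $V(H_c+zR)$ has a holomorphic extension, bounded by $C(1+|z|)^2(1+|\epsilon_0|^4)$, and its expectation is holomorphic too. By the identity theorem, \eqref{ray2} holds for all $z>0$.

Letting $z\downarrow0$ gives $a^TV(H_c)=0$, by dominated convergence. As $V(H)\succ0$ for $H\succ0$, we get $a=0$. Then \eqref{ray} and the invertibility of $B$ give $b=0$, and the claim is proved.

\emph{Generic weights.} Let $f$ be an integrable real function of $(x_t,x_{t-1},\dots)$ that is not a.s.\ zero. For $s=(s_k)_{k\ge0}$ with $s_k\in[-1,1]^{\bar d}$, put
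\[
\psi(s)=E\Big[f\exp\Big(\sum_k2^{-k}s_k^T\varphi(x_{t-k})\Big)\Big].
\]
We show that $\psi(s)\ne0$ for almost every $s$. If $\psi$ vanished identically, uniqueness of Laplace transforms and injectivity of $\varphi$ would give $E[f\mid x_t,\dots,x_{t-k}]=0$ for all $k$, and so $f=0$. Thus $\psi(s^*)\neq0$ for some $s^*$. Changing the coordinates after the $k$-th changes $\psi$ by at most $C2^{-k}E|f|$. So, for $k$ large and for every value of those coordinates, $\psi$ is an analytic function of $(s_0,\dots,s_k)$ that is not identically zero. Its zero set is null, and Fubini's theorem gives the assertion.

Let $F$ be $F_1$ or $F_2$. By Lemmas~\ref{filter} and~\ref{integr}, $u_t^{-2}F$ is an integrable function of $(x_t,x_{t-1},\dots)$. Fix the constants of the first $i-1$ weights, and suppose that some $a\ne0$ satisfies $a^TE[w_{t,i'}F]=0$ for all $i'<i$. By the claim, some entry $f$ of $u_t^{-2}a^TF$ is not a.s.\ zero. So $a^TE[w_{t,i}F]\neq0$ for almost every $(s_{ik})_{k\ge0}$. Almost surely, then, each new weight lowers the dimension of the left kernel until it is zero. Since $F$ has at most $2\bar d$ rows, $2\bar d$ weights suffice. \qed

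\section{Expressions for the derivatives}\label{der}
Differentiating \eqref{model} gives
\[
D_t=z_t^T\otimes I_{\bar d}+\sum_{i=1}^pB_iD_{t-i}.
\]
The matrices $\tilde D_t$ obey the same recursion, with the coefficients of $\tilde\Lambda$, with $\tilde h_s$ in place of $h_s$, and with zero initial values.

If $D_t\vecc U=0$ a.s.\ for a constant matrix $U$, stationarity and the recursion give $Uz_t=0$, so $U=0$ by Assumption~3. This proves that $E[D_t^TD_t/v_t^2]$ and $J_\tau$ are positive definite, and so is $J_0$ when it is finite.

For standard errors one can use
\[
\hat\Xi=\hat J^{-1}\Big(\frac1n\sum_{n_0<t\le n}\tilde D_t^T\tilde W_t\tilde V_t\tilde W_t\tilde D_t\Big)\hat J^{-1}.
\]
Since $\tilde W_t\tilde V_t\tilde W_t\preceq\tilde W_t$, the bound on \eqref{dom} and \eqref{ui} show that $\hat\Xi$ converges in probability to the asymptotic covariance in cases (b) and (c) of Theorem~\ref{main}.

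\end{document}
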